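# ON THE UNIQUE SOLVABILITY OF THE GPS NETWORK LOCALIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the positions and clock biases of all nodes of a network in $\mathbb R^n$, $n\ge2$, from one-way pseudoranges measured along its links. The positions are assumed to be generic, and the biases are arbitrary. We prove that if the measurement graph is $(n^2+n+2)$-connected, then exact pseudoranges determine all positions and biases up to an isometry and a common clock shift, whatever the directions of the links. The constant, which is 8 in the plane and 14 in space, cannot be lowered. It exceeds the known optimal constant for synchronized networks by exactly two. Our main tool turns local uniqueness after the removal of a node into global uniqueness around that node. It also shows that, with high probability, an Erdős–Rényi network with one-way links becomes uniquely localizable exactly when its minimum degree reaches $n+2$. Finally, for a uniquely localizable network and sufficiently small noise, the nonlinear least squares problem is shown to attain its minimum at a point that is unique up to the same symmetries.

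**Key words.** GPS localization, sensor network localization, clock synchronization, global rigidity, vertex connectivity, existence of optimal solutions

**AMS subject classifications.** 52C25, 05C40, 90C26

## 1. Introduction.

The subject of this paper is a network of devices that know neither where they are nor what time it is. Node $v$ has a position $x_v\in\mathbb R^n$ and a clock bias $r_v\in\mathbb R$, expressed in units of length. When $v$ receives a time-stamped signal from $u$, it obtains the *pseudorange*

$$d_{uv}=\|x_u-x_v\|+r_u-r_v. \tag{1.1}$$

The *GPS network localization problem* asks for all positions and biases, given the pseudoranges on a set of directed links. If all nodes but one are satellites with known positions and clocks, this is the GPS localization problem. Beck and Pan [3] analyzed its least squares (LS) formulation, gave conditions under which the minimum is attained, and proposed extending the analysis to sensor networks. Any such extension first meets a question of identifiability: for which networks do the equations (1.1) have only one solution?

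For one receiver the answer is known. With $n+1$ satellites there may be one solution or two, and $n+2$ generic satellites determine a generic receiver [1, 6]; see [7] for a description of the solution sets. For synchronized networks the question is that of *global rigidity* [2]. Jackson and Jordán [14] proved that 6-connected graphs are generically globally rigid in the plane. Villányi [20] proved that $n(n+1)$-connected graphs are generically globally rigid in $\mathbb R^n$, which settled a conjecture of Lovász and Yemini [16] in a strong form. Networks with unknown clocks and two-way links are studied in [21].

For general pseudorange networks, Cros, Amblard, Prieur, and Da Rocha [10, 11] characterized generic infinitesimal rigidity: the links must contain a rigid spanning graph and a spanning tree that are disjoint. This is a local property, and it does not exclude a second solution far from the true one. We are not aware of an earlier global uniqueness criterion for general one-way networks.

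The stress matrix theory of global rigidity [9, 13] does not carry over directly. It relies on squared distances being linear in a Gram matrix, whereas eliminating the biases from (1.1) leaves signed sums of unsquared distances. Its conclusion also fails here: already for one receiver and $n+1$ satellites, uniqueness and ambiguity each occur on an open set of configurations. Uniqueness must therefore be proved at every generic configuration.

Our main result, Theorem 5.3, is that **for $n\ge2$ and generic positions, every $(n^2+n+2)$-connected network is determined by its pseudoranges, up to an isometry and a common clock shift.** Connectivity $n^2+n+1$ does not even guarantee local uniqueness. Thus, in every dimension, giving each node its own unknown clock costs exactly two units of connectivity.

Section 2 formulates the problem, and section 3 develops the local theory in the form that we need. Section 4 contains the passage from local to global uniqueness. Its strategy of removing one node is due to Tanigawa [19] for distances. The new step, which recovers the clocks, is to reverse the sign of one square root and send the removed node to infinity. In section 5 we combine this step with a version of Villányi's argument for vertex subsets and an extremal argument on cuts to prove the main result. Section 6 treats random networks and array self-calibration, and section 7 treats the LS problem.

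## 2. Problem formulation: GPS networks.

Throughout the paper $n\ge2$, and

$$\delta=\binom{n+1}{2},\qquad D=\delta+1,\qquad \kappa=2D=n^2+n+2.$$

A *network* is a loopless directed graph $\Gamma=(V,A)$ with $N=|V|\ge n+1$ nodes. It may contain both of the arcs $uv$ and $vu$. Its underlying simple graph is denoted by $G$, and connectivity means vertex connectivity of $G$. Two states $(x,r)$ and $(y,r+t)$ produce the same pseudoranges if and only if

$$\|y_u-y_v\|=\|x_u-x_v\|+t_v-t_u\qquad\text{for all }uv\in A. \tag{2.1}$$

A solution $(y,t)$ of (2.1) is *trivial* if $y$ is congruent to $x$ and $t$ is constant. The group of isometries and common clock shifts has dimension $D$.

A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A point drawn from any density is generic with probability one. A semialgebraic condition defined over $\mathbb Q$ that holds at a generic point holds in a neighborhood of it.

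**DEFINITION 2.1.** *A network is* uniquely localizable *if, for every generic $x$, all solutions of* (2.1) *are trivial.*

No assumption is made on the biases or on the competing configuration $y$. Satellites and other anchors with known positions and clocks are modeled by adding all arcs between them. When there are at least $n+1$ anchors, they also remove the trivial solutions.

We will use the following standard fact about square roots.

**LEMMA 2.2.** *Let $K\subseteq\mathbb R$ be a field, and let $q_1,\dots,q_m\in K[z]$ be irreducible and pairwise nonproportional. Let the coordinates of $z^*$ be algebraically independent over $K$, and let $s_i^*$ satisfy $(s_i^*)^2=q_i(z^*)$. Then the $2^m$ products $\prod_{i\in S}s_i^*$ are linearly independent over $K(z^*)$. A polynomial in $K[z,s]$ that vanishes at $(z^*,s^*)$ vanishes whenever $s_i^2=q_i(z)$ for all $i$.*

*Proof.* No nonempty product of distinct $q_i$ is a square in $K(z)$, so the square roots generate an extension of degree $2^m$. This is the first claim. For the second, reduce the polynomial modulo the relations $s_i^2=q_i(z)$ and apply the first. ∎

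Since $n\ge2$, squared Euclidean distances are irreducible over $\mathbb R$, and the lemma applies to them.

**2.1. Facts from rigidity theory.** The *rigidity matrix* of a graph in $\mathbb R^n$ is the Jacobian of its halved squared edge lengths at a generic configuration. Its rows define a matroid on the edges, with rank function $\operatorname{rk}_n$. A graph is *$n$-rigid* if its rank equals that of the complete graph on its vertices, which is $nN-\delta$ for $N\ge n$ vertices. It is *globally $n$-rigid* if its edge lengths determine every generic configuration up to congruence. We use the following results; for the first three see [22].

- **(R1)** Independence is preserved by adding a new vertex with at most $n$ edges. It is also preserved by deleting an edge $ab$ and adding a new vertex joined to $a$, $b$, and $n-1$ other vertices.
- **(R2)** The union of two $n$-rigid graphs with at least $n$ common vertices is $n$-rigid.
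- **(R3)** If $G$ is $(n+1)$-rigid, then $G-v$ is $n$-rigid for every vertex $v$. This follows from the coning theorem.
- **(R4)** If $N\ge n+2$ and $G-v$ is $n$-rigid for every $v$, then $G$ is globally $n$-rigid [19].
- **(R5)** Every $n(n+1)$-connected graph is $n$-rigid and globally $n$-rigid [20].

For a vertex set $X$ of a graph $H$, let $e_H(X)$ be the number of edges leaving $X$, and put

$$\operatorname{dof}_n(X)=n|X|-\operatorname{rk}_n H[X].$$

## 3. Rigid networks.

We need the local theory when groups of nodes share a clock. Let $\mathcal C$ be a partition of $V$ into $c$ classes. We call $\Gamma$ *rigid relative to $\mathcal C$* if it has disjoint sets of arcs $A_1,A_2$ such that $A_1$ forms an $n$-rigid spanning graph and $A_2$ forms a spanning tree after each class is contracted. If all classes are singletons, we simply call $\Gamma$ *rigid*. In that case the next lemma is due to [10, 11].

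**LEMMA 3.1.** *If $\Gamma$ is rigid relative to $\mathcal C$ and $x$ is generic, then the Jacobian of* (1.1) *with respect to the positions and the $c$ class biases has rank $nN+c-D$.*

*Proof.* The trivial motions give the upper bound. Multiply the row of $e=uv$ by $\ell_e=\|x_u-x_v\|$. It becomes $(R_e,\ell_eB_e)$, where $R_e$ is a row of the rigidity matrix and $B_e$ is the signed incidence vector of $e$ in the contracted graph.

Take $A_1$ minimal and keep only the rows in $A_1\cup A_2$. If two opposite arcs occur, one is in $A_1$ and the other is in $A_2$. Row operations replace their rows by $(R_e,0)$ and $(0,\ell_eB_e)$, respectively. The rows with a nonzero second block now belong to distinct pairs of nodes.

Select $nN-\delta$ position columns on which the rows of $A_1$ are independent, together with $c-1$ bias columns. Laplace expansion along the bias columns writes the resulting minor as

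$$\sum_T\gamma_T\prod_{e\in T}\ell_e,\qquad \gamma_T\in\mathbb Q(x).$$

Here $\gamma_{A_2}\ne0$, so the minor is nonzero by Lemma 2.2. ∎

This rank condition restricts all solutions, including those far from $x$.

**LEMMA 3.2.** *Let $\Gamma$ be rigid relative to $\mathcal C$, let $x$ be generic, and let $(y,t)$ solve* (2.1) *with $t$ constant on each class. Then $\|y_u-y_v\|$ and $t_u-t_v$ are algebraic over $\mathbb Q(x)$ for all $u,v\in V$. Moreover, any $n+1$ of the points $y_v$ are affinely independent.*

*Proof.* Choose class biases $r$ that are algebraically independent over $\mathbb Q(x,y,t)$. Let $d$ be the common pseudorange vector of $(x,r)$ and $(y,r+t)$. By Lemma 3.1, some $nN+c-D$ pseudoranges have independent gradients. Their values are algebraically independent over $\mathbb Q$, since a relation between them would hold in a neighborhood of the generic point $(x,r)$.

Let $L$ be the field generated by all distances in $y$ and all differences of entries of $r+t$. An isometry makes $\delta$ coordinates of $y$ vanish, so the distances have transcendence degree at most $nN-\delta$. The differences contribute at most $c-1$. Since $\mathbb Q(d)\subseteq L$, both bounds are attained and $L$ is algebraic over $\mathbb Q(d)$.

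Consequently $\|y_u-y_v\|$ and $t_u-t_v$ are algebraic over $\mathbb Q(x,r)$. By the choice of $r$, they are algebraic over $\mathbb Q(x)$. If $n+1$ points of $y$ were affinely dependent, an isometry would make $\delta+1$ coordinates vanish, and the first bound would not be attained. ∎

Rigidity will be verified through the following criterion.

**LEMMA 3.3.** *Suppose that every partition $\mathcal P$ of $V$ into unions of classes of $\mathcal C$ satisfies*

$$\sum_{X\in\mathcal P}\left(\operatorname{dof}_n(X)+1-\tfrac12e_G(X)\right)\le D. \tag{3.1}$$

*Then $\Gamma$ is rigid relative to $\mathcal C$.*

*Proof.* Let $E$ be the edge set of $G$, and let $\operatorname{rk}'$ be the rank function of the graphic matroid of the contracted graph. By the matroid union theorem [17], the largest union of an independent set of the rigidity matroid and a disjoint forest of the contracted graph has size

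$$\min_{F\subseteq E}\{|E\setminus F|+\operatorname{rk}_nF+\operatorname{rk}'F\}.$$

Given $F$, let $\mathcal P$ be the partition of $V$ defined by the components of $F$ in the contracted graph. Then $\operatorname{rk}'F=c-|\mathcal P|$ and

$$|E\setminus F|+\operatorname{rk}_nF\ge\sum_{X\in\mathcal P}\left(\operatorname{rk}_nG[X]+\tfrac12e_G(X)\right).$$

By (3.1), the minimum is at least $nN+c-D=(nN-\delta)+(c-1)$. Both sets therefore have their largest possible size. ∎

## 4. From local to global uniqueness.

**4.1. Removing one node.** The next proposition is the main geometric step.

**PROPOSITION 4.1.** *Let $x$ be generic and let $(y,t)$ solve* (2.1). *Let $v$ have at least $n+1$ neighbors and at least $n+2$ incident arcs. Suppose that $\Gamma-v$ is rigid relative to a partition on whose classes $t$ is constant. Then, on the set consisting of $v$ and its neighbors, $t$ is constant and $y$ is congruent to $x$.*

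*Proof.* Let $K$ be the field of real numbers algebraic over $\mathbb Q(x_u:u\ne v)$. The coordinates of $x_v$ are algebraically independent over $K$. By Lemma 3.2, $K$ contains $\|y_u-y_w\|$ and $t_u-t_w$ for all $u,w\ne v$.

Choose arcs joining $v$ to any $n+1$ distinct neighbors, and one further arc at $v$. Label their other endpoints $1,\dots,n+2$; the last endpoint may repeat an earlier one. Put $\sigma_i=1$ if the $i$th arc enters $v$ and $\sigma_i=-1$ otherwise. With $\rho_i=\sigma_i\|x_v-x_i\|$, equation (2.1) gives

$$\|y_v-y_i\|^2=(\rho_i+t_v-t_i)^2,\qquad i=1,\dots,n+2. \tag{4.1}$$

*Step 1: Eliminating $y_v$ and $t_v$.* By (4.1), the vectors $\xi_i=(y_i-y_v,\ \rho_i+t_v-t_i)$ are null vectors of the Lorentz form $\langle(a,\alpha),(b,\beta)\rangle=a^Tb-\alpha\beta$. Hence

$$E_{ij}:=\|y_i-y_j\|^2-(\rho_i-\rho_j-t_i+t_j)^2=-2\langle\xi_i,\xi_j\rangle.$$

There are $n+2$ vectors in a space of dimension $n+1$, so

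$$\det E=0. \tag{4.2}$$

This is a polynomial equation in the $\rho_i$ with coefficients in $K$.

*Step 2: Changing signs.* By Lemma 2.2, equation (4.2) remains true if $x_v$ is replaced by any $z\in\mathbb R^n$ and the distance to each distinct neighbor is given either sign. In particular, it holds for

$$\rho_i=\|z-x_i\|\quad(i\le n+1),\qquad \rho_{n+2}=-\|z-x_{n+2}\|.$$

If the last endpoint repeats endpoint $i$, this choice is consistent because $\sigma_{n+2}=-\sigma_i$.

*Step 3: Passing to infinity.* Take $z=Rp$ with $\|p\|=1$, and let $R\to\infty$. Then $\|z-x_i\|=R-p^Tx_i+O(1/R)$. Writing $m_i=p^Tx_i+t_i$, we have for $i,j\le n+1$

$$E_{ij}\to E^\infty_{ij}:=\|y_i-y_j\|^2-(m_i-m_j)^2,\qquad E_{i,n+2}=-4R^2+O(R).$$

Divide the last row and the last column of $E$ by $-4R^2$. In the limit, (4.2) becomes

$$\det\begin{pmatrix}E^\infty&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}=0.$$

By the Cayley–Menger identity, which holds for any symmetric bilinear form, the Lorentz Gram matrix of the vectors $(y_i-y_1,m_i-m_1)$, $2\le i\le n+1$, is singular.

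Let $P$ and $Q$ be the $n\times n$ matrices with rows $(x_i-x_1)^T$ and $(y_i-y_1)^T$, and let $h$ have entries $t_i-t_1$. The matrix $P$ is invertible by genericity, and $Q$ is invertible by Lemma 3.2. The Gram matrix equals $QQ^T-(Pp+h)(Pp+h)^T$, so its singularity means that

$$\|Q^{-1}Pp+Q^{-1}h\|=1\qquad\text{whenever }\|p\|=1.$$

Comparing $p$ with $-p$ gives $(Q^{-1}P)^TQ^{-1}h=0$, and hence $h=0$. It follows that $Q^{-1}P$ is orthogonal. Thus the chosen $n+1$ neighbors have a common value of $t$, and their mutual distances agree in $x$ and $y$. Since they were arbitrary, we may assume after an isometry and a clock shift that $y_w=x_w$ and $t_w=0$ for all neighbors $w$ of $v$.

*Step 4: The node $v$.* Return to the original values of the $\rho_i$. Equation (4.1) now gives

$$\|y_v-x_i\|^2-\|x_v-x_i\|^2=2t_v\rho_i+t_v^2,$$

and the left side is an affine function of $x_i$. Choose a nonzero $\lambda\in\mathbb Q(x)^{n+2}$ with $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. Then $t_v\sum\lambda_i\rho_i=0$.

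If the endpoints are distinct, the sum is nonzero by Lemma 2.2. If the last endpoint repeats endpoint $i$, then $\lambda$ is supported on these two indices and the sum is $2\lambda_i\rho_i\ne0$. Hence $t_v=0$, and by (2.1) the distances from $v$ to its neighbors are preserved as well. ∎

**4.2. A sufficient condition and an obstruction.** A first consequence is that local uniqueness which survives the failure of any one node implies global uniqueness.

**THEOREM 4.2.** *If $N\ge n+2$ and $\Gamma-v$ is rigid for every node $v$, then $\Gamma$ is uniquely localizable.*

*Proof.* The network is connected. Let $w$ be a neighbor of $v$. In $\Gamma-w$, the $n$-rigid spanning graph joins $v$ to at least $n$ nodes, and the spanning tree supplies another arc at $v$. Thus $v$ has at least $n+1$ neighbors and $n+2$ arcs in $\Gamma$. Applying Proposition 4.1 at every node shows that $t$ is constant in any solution of (2.1) at a generic $x$. Then $x$ and $y$ have equal edge lengths, and they are congruent by (R4). ∎

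The number $n+2$ is needed for one-way links, whatever their directions.

**LEMMA 4.3.** *If some node has at most $n+1$ incident arcs, all with distinct other endpoints, then $\Gamma$ is not uniquely localizable.*

*Proof.* Let $v$ be this node, and define the signs $\sigma_i$ as above. Fix points $x_v\ne y_v$ and a number $t_v$ with $0<t_v<\|x_v-y_v\|$. The equation

$$\|y_v-x_i\|-\|x_v-x_i\|-\sigma_it_v=0 \tag{4.3}$$

places $x_i$ on a sheet of a hyperboloid with focus $y_v$. Its gradient in $(y_v,t_v)$ is $(p_i,-\sigma_i)$, where $p_i$ is the unit vector from $x_i$ to $y_v$. As $x_i$ runs over the sheet, $p_i$ covers an open subset of the sphere, so these gradients span $\mathbb R^{n+1}$.

We can therefore choose the neighbors one at a time so that their gradients are independent. By the implicit function theorem, the equations (4.3) have a solution with $t_v\ne0$ for all nearby $x$, including generic ones. Setting $y_u=x_u$ and $t_u=0$ for $u\ne v$ gives a nontrivial solution of (2.1). ∎

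## 5. The connectivity threshold.

**5.1. Degrees of freedom of a vertex subset.** In a highly connected graph, the flexibility of an induced subgraph is controlled by the number of edges leaving it. The proof adapts the random ordering argument of [20] and is given in the appendix.

**LEMMA 5.1.** *Let $H$ be $k$-connected with $k\ge n(n+1)$, and let $X$ be a nonempty proper subset of its vertices. Then*

$$\operatorname{dof}_n(X)\le\frac{\delta}{k}\,e_H(X).$$

**COROLLARY 5.2.** *Every $\kappa$-connected graph contains an $n$-rigid spanning subgraph and a spanning tree that are edge-disjoint.*

*Proof.* For a nonempty proper subset $X$ we have $e_G(X)\ge\kappa$. Since $\delta/\kappa=1/2-1/\kappa$, Lemma 5.1 shows that the corresponding term of (3.1) is nonpositive. For $\mathcal P=\{V\}$, the sum equals $D$ by (R5). Now apply Lemma 3.3. ∎

For $n=2$ this corollary is contained in [8]. For general $n$, Garamvölgyi, Jordán, Király, and Villányi [12] obtained the same conclusion from connectivity $n^2+3n+5$.

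**5.2. Unique localizability.** Corollary 5.2 and Theorem 4.2 already give uniqueness at connectivity $\kappa+1$. At connectivity $\kappa$, removing a node can destroy rigidity. We show that this cannot happen at all the nodes where a second solution would make the clocks disagree.

**THEOREM 5.3.** *Let $n\ge2$. Every network whose underlying graph is $(n^2+n+2)$-connected is uniquely localizable in $\mathbb R^n$.*

*Proof.* Let $x$ be generic and let $(y,t)$ solve (2.1). By (R5), it suffices to prove that $t$ is constant. Suppose that it is not. Then

$$B=\{v\in V:\ t_w\ne t_v\text{ for some neighbor }w\text{ of }v\}$$

is nonempty. For $v\in B$, let $\mathcal C_v$ be the partition of $V\setminus\{v\}$ into level sets of $t$. Call a pair $(v,X)$ *tight* if $v\in B$, the set $X$ is a union of classes of $\mathcal C_v$, and

$$e_{G-v}(X)=\kappa-1.$$

*Step 1: Every $v\in B$ forms tight pairs with at least $\kappa+2$ disjoint sets.* The degree of $v$ is at least $\kappa\ge n+2$. By Proposition 4.1, $\Gamma-v$ is not rigid relative to $\mathcal C_v$. Lemma 3.3 therefore gives a partition $\mathcal P$ of $V\setminus\{v\}$ into unions of classes such that

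$$\sum_{X\in\mathcal P}\varphi(X)\ge D+1,\qquad \varphi(X):=\operatorname{dof}_n(X)+1-\tfrac12e_{G-v}(X). \tag{5.1}$$

Here we used that the sum is an integer.

The graph $G-v$ is $(\kappa-1)$-connected, and $\kappa-1=2\delta+1$. It is $n$-rigid by (R5), so $\mathcal P$ has at least two parts. Each part satisfies $e_{G-v}(X)\ge\kappa-1$, and Lemma 5.1 applied to $G-v$ gives

$$\varphi(X)\le1-\frac{e_{G-v}(X)}{2(\kappa-1)}\le\frac12.$$

Since $2\varphi(X)$ is an integer, $\varphi(X)>0$ forces $\varphi(X)=1/2$ and $e_{G-v}(X)=\kappa-1$. By (5.1), at least $2D+2=\kappa+2$ parts have this property.

*Step 2: If $(v,X)$ is tight, then $G[X\cup\{v\}]$ is connected.* Each component of $G[X]$ has at least $\kappa-1$ leaving edges in $G-v$, so there is only one component. At least $\kappa$ edges leave $X$ in $G$, so one of them ends at $v$.

*Step 3: Descent.* Choose a tight pair $(v,X)$ with $|X|$ minimal. Let $S$ be the set of outer endpoints of the $\kappa-1$ edges leaving $X$ in $G-v$, and let $w\in X$ be the inner endpoint of one of these edges. That edge joins different level sets, so $w\in B$.

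By Step 1, $w$ forms tight pairs with $\kappa+2$ disjoint sets. Since $|S\cup\{v\}|\le\kappa$, one of them, say $X'$, avoids $S\cup\{v\}$. By Step 2, $G[X'\cup\{w\}]$ is connected. Every path from $w$ that leaves $X$ meets $S\cup\{v\}$, and hence $X'\subseteq X\setminus\{w\}$. This contradicts the minimality of $|X|$. ∎

**5.3. Optimality of the constant.** The construction of Lovász and Yemini [16] applies with $D$ in place of $\delta$.

**PROPOSITION 5.4.** *For every $n\ge2$ there is an $(n^2+n+1)$-connected graph such that, for every orientation with one arc per edge and every generic $x$, the system* (2.1) *has a continuum of solutions that are distinct modulo isometries and clock shifts.*

*Proof.* Put $k=\kappa-1$. Replace each vertex of the complete bipartite graph $K_{k,k}$ by a clique on $k$ nodes, and attach its $k$ edges to distinct nodes of that clique. Deleting fewer than $k$ nodes leaves every clique nonempty and destroys fewer than $k$ of the original edges. Since $K_{k,k}$ is $k$-edge-connected, the new graph is $k$-connected.

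The rows of the Jacobian of (1.1) that belong to one clique have rank at most $(n+1)k-D$. The total rank is therefore at most

$$2k\big((n+1)k-D\big)+k^2=(n+1)N-k.$$

The rank is constant near a generic $x$, so the solutions near $(x,0)$ form a manifold of dimension at least $k=2D-1>D$. ∎

## 6. Random networks and self-calibration.

The next lemma makes it possible to treat the clock as an additional spatial coordinate when verifying rigidity.

**LEMMA 6.1.** *If $G$ is $(n+1)$-rigid and has at least $(n+1)N-D$ edges, then $\Gamma$ is rigid in $\mathbb R^n$.*

*Proof.* Let $X\subseteq V$ and $\mu=\min\{|X|,n+1\}$. We first show that

$$\operatorname{dof}_{n+1}(X)\ge\operatorname{dof}_n(X)+\mu. \tag{6.1}$$

A row dependence of the rigidity matrix of $G[X]$ at $x$ is an edge weighting whose Laplacian $\Omega$ annihilates the $n$ coordinate vectors of $x$. It remains a dependence after a generic coordinate vector $z$ is appended exactly when $\Omega z=0$. The vector $\Omega z$ is always orthogonal to $\mathbf 1$ and to the coordinate vectors of $x$, which span a space of dimension $\mu$. Thus at most $|X|-\mu$ linear conditions are added, and the rank increases by at most this number. This proves (6.1).

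Let $\mathcal P$ be a partition of $V$. Since $G$ is $(n+1)$-rigid, subadditivity of rank gives

$$\sum_{X\in\mathcal P}\left(\operatorname{dof}_{n+1}(X)-\tfrac12e_G(X)\right)\le\binom{n+2}{2}=D+n.$$

If some part has at least $n+1$ vertices, this and (6.1) imply (3.1). Otherwise every part induces an independent graph by (R1). The left side of (3.1) then equals $nN+|\mathcal P|-|E(G)|$, which is at most $D$ by the edge count. Lemma 3.3 completes the proof. ∎

In the *Erdős–Rényi process*, the edges of the complete graph on $N$ vertices are inserted in uniformly random order. Lew, Nevo, Peled, and Raz [15] proved that, for fixed $j$ and with probability tending to one, the graph becomes $j$-rigid exactly when its minimum degree reaches $j$. They deduced global rigidity by going one dimension higher. We go two dimensions higher.

**THEOREM 6.2.** *Fix $n\ge2$. With probability tending to one as $N\to\infty$, the following holds for every graph of the Erdős–Rényi process and every orientation with one arc per edge: the network is uniquely localizable in $\mathbb R^n$ if and only if its minimum degree is at least $n+2$.*

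*Proof.* Necessity is Lemma 4.3. Since adding arcs preserves unique localizability, it remains to consider the first graph $G$ of minimum degree $n+2$. With probability tending to one, $G$ is $(n+2)$-rigid by [15] and has maximum degree $O(\log N)$. By (R3), each $G-v$ is $(n+1)$-rigid, and it has at least $(n+2)N-O(\log N)$ edges. For large $N$, Lemma 6.1 shows that each $\Gamma-v$ is rigid, and Theorem 4.2 applies. ∎

Theorem 5.3 covers every generic configuration, so it also applies when the links depend on the positions.

**COROLLARY 6.3.** *Place $N$ nodes independently and uniformly in the unit square. Join each pair at distance at most $R$ by an arc of arbitrary direction, and fix $\eta\in(0,1)$. If $\pi NR^2\ge(1+\eta)\log N$, then with probability tending to one all solutions of* (2.1) *are trivial. If $\pi NR^2\le(1-\eta)\log N$, then this probability tends to zero.*

*Proof.* For fixed $k\ge1$, the least radius $R_k$ at which the graph is $k$-connected satisfies $\pi NR_k^2/\log N\to1$ in probability [18, Chapter 13]. The positions are almost surely generic. For the first claim take $k=8$ and apply Theorem 5.3. For the second take $k=1$, since the components of a disconnected network can be moved separately. ∎

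*Example* 6.4. Five microphones in $\mathbb R^3$ record the arrival times of $b$ sound events. All positions are unknown and generic, the emission times are unknown, and the microphones are not synchronized. This is the network $K_{5,b}$.

The graph $K_{a,b}$ is $j$-rigid when $a,b\ge j+1$ and $a+b\ge\binom{j+2}{2}$ [5]. Hence $K_{5,b}$ is 4-rigid for $b\ge10$, and it meets the edge count of Lemma 6.1 for $b\ge13$. For $b\ge14$, Proposition 4.1 therefore applies at every event. It determines all clocks, the shape of the array, and the position of each event relative to the array. Thus fourteen events give a unique calibration. For $b\le12$ there are fewer measurements than the $4(5+b)-7$ effective unknowns.

## 7. Attainment of the optimal solution of the LS problem.

For noisy pseudoranges $d$, the network version of the LS problem of [3], with no sign restriction on the biases, is

$$\min_{x,r}\ \sum_{uv\in A}\left(\|x_u-x_v\|+r_u-r_v-d_{uv}\right)^2. \tag{7.1}$$

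Number the nodes, and let $\Lambda$ be the linear space of states in which $r_1=0$ and, for $j\le n$, only the first $j-1$ coordinates of $x_j$ may be nonzero. Every state can be moved into $\Lambda$ by an isometry and a clock shift. The dimension of $\Lambda$ is $q=(n+1)N-D$.

Let $F:\Lambda\to\mathbb R^A$ be the pseudorange map, so that the objective is $\|F(z)-d\|^2$. As for one receiver, this function need not be coercive. Following [3], we compare it with its liminf at infinity.

**THEOREM 7.1.** *Let $\Gamma$ be uniquely localizable, and let $d^*$ be the exact pseudoranges of a state with generic positions. There is an $\varepsilon>0$, depending on the network and the positions, such that* (7.1) *attains its minimum whenever $\|d-d^*\|<\varepsilon$. The minimizer is unique up to isometries and clock shifts. It has a representative that depends analytically on $d$ and represents the true state at $d=d^*$.*

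*Proof.* Let $z^*\in\Lambda$ represent the true state. By unique localizability, $F^{-1}(d^*)$ consists of the $2^n$ images of $z^*$ under coordinate reflections.

The Jacobian of (1.1) has constant rank near a generic configuration, and the fiber has dimension $D$, so this rank is $q$. Near $z^*$ the pseudorange map factors smoothly through $\Lambda$. Hence $F'(z^*)$ is injective.

Let $J$ be the set of finite limits of sequences $F(z_j)$ with $\|z_j\|\to\infty$. The set

$$W=\{(z/(1+\|z\|),\,F(z)):z\in\Lambda\}$$

is semialgebraic of dimension $q$, so $\overline W\setminus W$ has smaller dimension [4, Proposition 2.8.13]. The set $J$ is the projection of $\overline W\setminus W$. It is therefore semialgebraic over $\mathbb Q$ and of dimension less than $q$.

If the biases are chosen algebraically independent over $\mathbb Q(x)$, then $d^*$ has transcendence degree $q$, as in Lemma 3.2, and so $d^*\notin J$. Changing the biases translates $d^*$ by a vector under which $J$ is invariant. Hence $d^*\notin J$ for all biases, and there is a $\gamma>0$ with

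$$\liminf_{\|z\|\to\infty}\|F(z)-d^*\|\ge\gamma.$$

For $\|d-d^*\|<\gamma/3$, the objective at $z^*$ is smaller than its liminf at infinity, so the minimum is attained.

Every minimizer satisfies $\|F(z)-d^*\|\le2\|d-d^*\|$. The minimizers thus remain bounded and approach $F^{-1}(d^*)$ as $d\to d^*$. At $(z^*,d^*)$ the Hessian of the objective is $2F'(z^*)^TF'(z^*)\succ0$. By the analytic implicit function theorem, for $d$ near $d^*$ there is exactly one stationary point near $z^*$, and it depends analytically on $d$. Every minimizer in $\Lambda$ is an image of this point under coordinate reflections. ∎

## 8. Concluding remarks.

For generic positions in $\mathbb R^n$, $n\ge2$, we determined the exact connectivity that guarantees unique localization and synchronization from one-way pseudoranges, as well as the exact moment at which an Erdős–Rényi network acquires this property. These results concern uniqueness. They give neither an efficient global algorithm for (7.1) nor an explicit noise bound in Theorem 7.1.

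We have also not characterized all uniquely localizable networks. A natural question is whether it suffices that $G$ be globally $n$-rigid and that $\Gamma$ remain rigid after the removal of any one arc. A small case left undecided here is the complete one-way network on six nodes in the plane, which has fifteen measurements and fourteen effective unknowns.

## Appendix. Proof of Lemma 5.1.

The random ordering and the estimate in Case 2 below are Villányi's [20]. Case 1 accounts for the edges leaving $X$.

Take a counterexample $(H,X)$ with $|X|$ minimal. Add every edge inside $X$ that does not increase the rank of $H[X]$. This preserves $k$-connectivity and both sides of the claimed inequality. By (R2), two cliques of $H[X]$ with at least $n$ common vertices now have a clique as their union.

Suppose that all neighbors of some $v\in X$ lie in $X$ and form a clique. Deleting $v$ lowers the rank of $H[X]$ by exactly $n$, so it preserves $\operatorname{dof}_n(X)$ and $e_H(X)$. It also preserves $k$-connectivity: any path through $v$ can bypass it, and at least $k+1$ vertices remain because $X$ is a proper subset. This contradicts minimality, so there is no such vertex.

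Insert the vertices of $X$ in uniformly random order, and let $g_v$ be the increase in the rank of the induced graph when $v$ is inserted. Then

$$\operatorname{dof}_n(X)=\sum_{v\in X}(n-\mathbb Eg_v). \tag{A.1}$$

Suppose that $v$ has $a$ neighbors inside $X$ and $b$ outside, so that $a+b\ge k$. The number $i$ of its earlier neighbors is uniform on $\{0,\dots,a\}$. By (R1), $g_v\ge\min\{i,n\}$, and

$$\mathbb E\big(n-\min\{i,n\}\big)\le\frac{\delta}{a+1}. \tag{A.2}$$

*Case 1: $b\ge1$.* Here $b(a+1)\ge a+b\ge k$, so (A.2) gives $n-\mathbb Eg_v\le\delta b/k$.

*Case 2: $b=0$.* Here $a\ge k\ge2\delta$, and the neighborhood $U$ of $v$ is not a clique.

Suppose that $i\ge n+1$ and that two earlier neighbors of $v$ are nonadjacent. Adding the edge between them to a basis of the earlier graph gives an independent set, because all edges that do not increase the rank are already present. The second operation in (R1) then shows that $g_v\ge n+1$.

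We claim that, for $n+1\le i\le a$, at least a fraction $i/a$ of the $i$-element subsets of $U$ are not cliques. By adjoining $v$, we see that two cliques in $U$ with at least $n-1$ common vertices have a clique as their union. For each $i$-clique $Q\subseteq U$, fix a maximal clique $M\subseteq U$ containing it and a vertex $w\in U\setminus M$. For every $u\in Q$, the set

$$S=(Q\setminus\{u\})\cup\{w\}$$

is not a clique, since otherwise $M\cup\{w\}$ would be one.

A nonclique $S$ of size $i$ contains at most one clique of size $i-1$, because two would share $i-2\ge n-1$ vertices and have union $S$. Thus $(S,u)$ determines $(Q,u)$, and $u\in U\setminus S$. If $c_i$ is the number of $i$-cliques in $U$, it follows that

$$i\,c_i\le(a-i)\left(\binom ai-c_i\right),$$

which proves the claim.

Given $i$, the earlier neighbors form a uniformly random $i$-element subset of $U$. Together with (A.2), this gives

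$$\mathbb Eg_v\ge n-\frac{\delta}{a+1}+\frac1{a+1}\sum_{i=n+1}^a\frac ia=n+\frac12-\frac\delta a\ge n.$$

In both cases $n-\mathbb Eg_v\le\delta b/k$. Summing in (A.1) gives $\operatorname{dof}_n(X)\le\delta e_H(X)/k$, a contradiction. ∎
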